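# A classification of drift-free factor spaces under i.i.d. errors

Claude

*Autonomous unpublished manuscript*

**Abstract**: In a short panel with interactive fixed effects, the invariant likelihood has a factor-space score whose mean is minus the gradient of an entropy. This paper determines the factor spaces at which that drift is zero for every error law. Errors are independent and identically distributed, with a log density whose second derivative lies between two negative constants, and regression coefficients are held at their true values. For every panel length and number of factors, the drift vanishes under all such laws if and only if the periods split into blocks on each of which the factor space is a sum of isotypic components of a permutation group, as in the classical analysis of variance. The likelihood with estimated loadings has a centred score under all such laws if and only if the space also contains the constant on every block that it affects. The entropy-adjusted score stays centred under every misspecification within the class if and only if the space is drift-free and contains the constant vector. For symmetric laws the three conditions merge into one, with signed permutations. The main proof expands the entropy over graphs, with coefficients given by the chromatic polynomial.

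**Keywords:** chromatic polynomial; entropy adjustment; incidental parameters; interactive fixed effects; permutation group.

**JEL Classification:** C13; C23; C38

## 1 Introduction

A panel model with interactive effects gives every unit its own loadings on a few common factors. When the panel is short, the loadings cannot be estimated consistently, although the space spanned by the factors often can. A likelihood for that space is obtained either by maximising over the loadings or by integrating them out. With spherical Gaussian errors both routes lead to principal components. With other errors their scores need not have mean zero.

Earlier work asks which errors allow a method to succeed at every factor space. Bai (2003) shows that, with a fixed number of periods, consistency of principal components requires errors that are asymptotically homoskedastic and uncorrelated over time. Zhang (2026a) finds that the integrated, or invariant, likelihood can be inconsistent under non-Gaussian errors. Zhang (2026b) identifies the mean of its score, called the drift, as minus the gradient of the entropy of the error contrasts, and adds that entropy to the criterion. He also observes that, with two periods and independent and identically distributed (i.i.d.) errors, only the Gaussian law gives no drift in any direction.

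This paper reverses the question. Which factor spaces have no drift under any i.i.d. law? Equal weights, which give the additive fixed effect, have this property by symmetry. The issue is whether anything other than symmetry and independence can cancel the drift.

The first and main contribution is to show that nothing else can. Within a class of smooth, strongly log-concave laws, the drifts span all the directions that symmetry and independence allow. The drift-free spaces, called rigid below, therefore form a finite list for each panel length. With one factor, the weights must be equal on a set of periods and zero elsewhere, or must contrast two sets of equal size. With several factors the list includes seasonal harmonics and two-way effects, but not an intercept together with a linear trend.

The second contribution is to settle the same question for two other criteria. One is the ordinary likelihood with estimated loadings. The other is the entropy-adjusted likelihood computed under a wrong error law. Each is centred under all laws in the class on an explicit subset of the rigid spaces. In particular, the adjusted score is fully robust only at spaces where the adjustment has zero gradient.

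Sufficiency in these results is a form of the principle of symmetric criticality (Palais, 1979), and the work lies in necessity. Michel (1971) characterised the points that are critical for all smooth invariant functions, but entropies form a smaller family. The direction $(1,1,0)'$, for example, is critical for every entropy and not for every permutation-invariant function. Nor does criticality for a rich family always force symmetry. Cohn, Elkies, Kumar and Schürmann (2010) construct point configurations that have no symmetry and are in equilibrium under every pair potential. Work on the entropy of weighted sums has located extremal directions for particular laws (Eskenazis, Nayar and Tkocz, 2018; Vu, 2026). A classification of the subspaces that are critical for all laws does not seem to be available.

The proof borrows three devices. The expansion over graphs is of the type introduced by Mayer and Mayer (1940). Its partition weights also occur in the formula of Nguyen (2023) for derivatives of mutual information. The passage from graph polynomials to symmetries is an infinitesimal version of the argument by which homomorphism numbers determine a weighted graph (Lovász, 2006).

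Section 2 defines the criteria and the rigid spaces. Section 3 treats the invariant likelihood. Section 4 treats the other two criteria and consistency, and Section 5 concludes. Appendices A–C contain the proofs.

## 2 Symmetry: rigid spaces and mean scores

### 2.1 The model and three criteria

After the regression function has been subtracted at its true value, the model is
$$Y_i=F\lambda_i+\varepsilon_i,\qquad i=1,\ldots,N,$$
where $F$ is a $T\times r$ matrix of rank $r$, with $1\le r<T$, and the loadings are nonrandom. Let $S=\operatorname{span}(F)$, let $P$ be the orthogonal projection on $S$, and let $M=I_T-P$. The errors $\varepsilon_{it}$ are i.i.d. with density $f_0$. The likelihood uses a working density $f$, which equals $f_0$ under correct specification.

**Assumption 1 (Regular densities).** Both densities belong to the class $\mathcal F$ of positive densities whose logarithm has a continuous second derivative bounded between two negative constants.

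The constants may depend on the density. The class contains the normal–half-normal density of the stochastic frontier model. Its even members form the class $\mathcal F^\pm$.

Write $g(y)=\prod_tf(y_t)$. For a candidate space $U$ of dimension $r$, the invariant, profile and entropy-adjusted criteria are
$$\ell_H(y;U)=\log\int_Ug(y-x)\,dx,\qquad \ell_P(y;U)=\max_{x\in U}\log g(y-x),\qquad \ell_E=\ell_H+\mathcal E_f(U).$$
Here $\mathcal E_f(U)=-\mathbb E_f\,\ell_H(\varepsilon;U)$ is the entropy, under $f$, of the component of $\varepsilon$ orthogonal to $U$.

A *direction* is a $T\times T$ matrix $\Delta$ with $\Delta=M\Delta P$. It defines the path $S_s=\exp\{s(\Delta-\Delta')\}S$. The corresponding projections $M_s$ have derivative $\dot M=-\Delta-\Delta'$ at $s=0$. Throughout, $\partial_s$ denotes the derivative at $s=0$. A criterion $\ell$ is *centred* at $S$ if
$$\partial_s\,\mathbb E\,\ell(a+\varepsilon;S_s)=0\quad\text{for every }a\in S\text{ and every direction }\Delta .$$

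### 2.2 Rigid spaces

Join two periods $t$ and $\tau$ when $P_{t\tau}\ne0$, and call the connected components *blocks*. For a block $I$, let $P_I$ be the corresponding submatrix of $P$, and let $G_I$ be the group of permutation matrices on $I$ that commute with $P_I$.

The space $S$ is *rigid* if, for every block, $P_I$ is a linear combination of the elements of $G_I$. Equivalently, the range of $P_I$ is a sum of isotypic components of $G_I$, the subspaces that underlie the strata of a randomised experiment (Bailey, 1991). The space is *sign-rigid* if the same holds with signed permutation matrices.

Let $G$ and $G^\pm$ be the groups of $T\times T$ permutation matrices and signed permutation matrices that commute with $P$. Let $\mathcal D$ and $\mathcal D^\pm$ be the spaces of block-diagonal directions that commute with $G$ and with $G^\pm$, respectively.

**Proposition 1 (Rigid spaces).**

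(a) $S$ is rigid if and only if $\mathcal D=\{0\}$, and sign-rigid if and only if $\mathcal D^\pm=\{0\}$.

(b) For each $T$ there are finitely many rigid or sign-rigid spaces. For such a space, the relevant group is transitive on the periods of each block, so $P_{tt}$ is constant on blocks. If $S$ is rigid, each block indicator $\mathbf 1_I$ lies in $S$ or in $S^\perp$.

(c) For $r=1$, $S$ is sign-rigid if and only if the nonzero entries of $F$ have a common absolute value. It is rigid if and only if, in addition, these entries all have one sign or exactly half are positive.

*Proof.* See Appendix A.1.

Every space invariant under a transitive abelian group of permutations is rigid. Indeed, the matrices that commute with such a group commute with each other, which forces $\mathcal D=\{0\}$. This covers spans of Fourier harmonics, and row and column effects in a complete two-way layout. By contrast, an intercept and a linear trend with $T\ge3$ form one block with unequal $P_{tt}$, so their span is not even sign-rigid.

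### 2.3 The mean score

Associate a random point $X\in S$ with $\varepsilon$ as follows. For $\ell_H$, draw $X$ from the density on $S$ proportional to $g(\varepsilon-x)$. For $\ell_P$, let $X$ maximise $g(\varepsilon-x)$. In either case put
$$\zeta=\nabla\log g(\varepsilon-X),\qquad u=\mathbb E\zeta,\qquad D=M\,\mathbb E(\zeta X').$$
Let $\langle\cdot,\cdot\rangle$ be the trace inner product.

**Proposition 2 (Mean score).** Under Assumption 1, for $\ell=\ell_H$ or $\ell=\ell_P$:

(a) $u\in S^\perp$, $D$ is a direction, and
$$\partial_s\,\mathbb E\,\ell(a+\varepsilon;S_s)=-\langle ua'+D,\Delta\rangle .\tag{1}$$
Hence $\ell$ is centred if and only if $u=0$ and $D=0$.

(b) Every element of $G$ fixes $u$. If $u=0$, then $D\in\mathcal D$. If $f$ and $f_0$ are even, then $u=0$ and $D\in\mathcal D^\pm$.

(c) For $\ell_H$ with $f_0=f$, $u=0$ and $D$ is the gradient $D_f$ of $\mathcal E_f$ at $S$.

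*Proof.* See Appendix A.2.

Part (c) is the entropy identity of Zhang (2026b). Part (b) lists the restrictions that symmetry and independence place on the drift.

## 3 The invariant likelihood: where the drift vanishes

### 3.1 The classification

Finite normal mixtures are enough to detect a drift. Let
$$\varepsilon_t=Z_t+\xi_t,\qquad \xi_t=\sum_{j=1}^mz_jJ_{tj},\qquad \sum_j|z_j|<1,\tag{2}$$
where the $Z_t$ are standard normal, $J_{tj}$ is Bernoulli with probability $p_j$, and all these variables are independent. The density belongs to $\mathcal F$, because $(\log f)''(x)=-1+\operatorname{Var}(\xi_t\mid\varepsilon_t=x)$.

**Theorem 1 (Drift-free factor spaces).** Let $f_0=f$. For every $T>r\ge1$ and every factor space $S$:

(a) The matrices $D_f$, $f\in\mathcal F$, span $\mathcal D$. Those with $f\in\mathcal F^\pm$ span $\mathcal D^\pm$.

(b) $\ell_H$ is centred at $S$ for every $f\in\mathcal F$ if and only if $S$ is rigid. It is centred for every $f\in\mathcal F^\pm$ if and only if $S$ is sign-rigid.

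(c) If $S$ is not rigid and $m$ is large enough, then $D_f\ne0$ for Lebesgue-almost every $(z,p)$ in (2).

*Proof.* See Appendices B.1–B.3.

Part (a) says that the drift obeys no universal linear restriction beyond those of Proposition 2(b). By part (c), failure at a non-rigid space is typical of the mixture family.

The proof starts from the following identity, valid for $m\ge3$:
$$\frac{\partial^m\mathcal E_f(S)}{\partial p_1\cdots\partial p_m}\bigg|_{p=0}=-\sum_\Gamma\chi_\Gamma'(1)\sum_{t_1,\ldots,t_m}\ \prod_{ij\in\Gamma}\big(e^{z_iz_jM_{t_it_j}}-1\big).$$
The outer sum runs over simple graphs on $m$ labelled vertices with no isolated vertex, and $\chi_\Gamma$ is the chromatic polynomial. The coefficient $\chi_\Gamma'(1)$ is nonzero for every 2-connected graph. A drift that always vanishes must therefore make a separate polynomial in $M$ stationary for each such graph, and these polynomials detect every failure of rigidity.

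### 3.2 One factor in the stochastic frontier model

With one factor, the frontier family alone produces the same list.

**Proposition 3 (Frontier errors).** Let $r=1$ and let $f_0=f$ be normal–half-normal. If $S$ is not rigid, then $D_f\neq0$ whenever the ratio of the inefficiency scale to the noise scale is positive and sufficiently small.

*Proof.* See Appendix B.4.

The proof uses only the skewness and kurtosis terms of the entropy, which involve $\sum_{t,\tau}M_{t\tau}^3$ and $\sum_{t,\tau}M_{t\tau}^4$. With several factors, sums over pairs of periods no longer suffice.

### 3.3 Two Latin squares

Arrange $T=25$ observations in a Latin square, and let $S$ be the 13-dimensional space of row, column and letter effects. Compare
$$\begin{matrix}1&2&3&4&5\\2&3&4&5&1\\3&4&5&1&2\\4&5&1&2&3\\5&1&2&3&4\end{matrix}\qquad\text{and}\qquad\begin{matrix}1&2&3&4&5\\2&1&4&5&3\\3&5&1&2&4\\4&3&5&1&2\\5&4&2&3&1\end{matrix}$$
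Call two cells adjacent if they share a row, column or letter. In both squares an off-diagonal entry of $P$ is $3/25$ for adjacent cells and $-2/25$ otherwise. Every entrywise power of $M$ is then a combination of $I_T$, $M$ and $\mathbf 1_T\mathbf 1_T'$, and is orthogonal to $\dot M$. Thus all the sums $\sum_{t,\tau}M_{t\tau}^k$ are stationary for both squares.

The first space is invariant under translations of rows and columns modulo five, so it is rigid. For the second, note that the maximal cliques of size four are the $2\times2$ Latin subsquares. There are four of these, and all contain the top-left cell. Hence $G$ is not transitive, and the space is not rigid.

The two designs have the same analysis-of-variance table, yet only the first is free of drift under every law. The second is the kind of strongly regular configuration that Cohn et al. (2010) show to be in equilibrium under all pair potentials. Entropy detects its lack of symmetry through interactions among more than two periods.

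## 4 Other criteria: estimated loadings and misspecified errors

### 4.1 The likelihood with estimated loadings

For the profile likelihood, the term $ua'$ in (1) can be nonzero even under correct specification. This adds a second requirement.

**Theorem 2 (Profile likelihood).** Let $f_0=f$. For every $T>r\ge1$:

(a) $\ell_P$ is centred at $S$ for every $f\in\mathcal F$ if and only if $S$ is rigid and $\mathbf 1_I\in S$ for every block with $P_I\ne0$.

(b) $\ell_P$ is centred at $S$ for every $f\in\mathcal F^\pm$ if and only if $S$ is sign-rigid.

*Proof.* See Appendix C.1.

With one factor, part (a) leaves only an additive effect acting on a subset of the periods. With two periods and symmetric errors, part (b) leaves only the lines of slope $0$, $\pm1$ and $\infty$.

### 4.2 The adjusted likelihood under a wrong error law

The adjusted criterion is centred at every space when $f_0=f$. Simulations in Zhang (2026b) indicate that a wrong law can displace its maximiser. The next result identifies the spaces at which its score is immune.

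**Theorem 3 (Misspecification).** For every $T>r\ge1$:

(a) $\ell_E$ is centred at $S$ for all $f,f_0\in\mathcal F$ if and only if $S$ is rigid and $\mathbf 1_T\in S$. If $S$ is not rigid, centring fails for some $f$ even when $f_0$ is standard normal.

(b) $\ell_E$ is centred at $S$ for all $f,f_0\in\mathcal F^\pm$ if and only if $S$ is sign-rigid.

*Proof.* See Appendix C.2.

### 4.3 Consistency

Let $a_i=F\lambda_i$, and let $\widehat S$ maximise $\sum_i\ell(Y_i;U)$ over spaces of dimension $r$, where $\ell$ is $\ell_H$ or $\ell_P$.

**Proposition 4 (Centring and consistency).** Let $T$ be fixed, let $f_0=f\in\mathcal F$ be known, and suppose that $\sup_i\|a_i\|<\infty$.

(a) If $\ell$ is centred at $S$, there is a constant $\kappa$, depending only on $f$ and $T$, such that $\widehat S\overset p\to S$ whenever $N^{-1}\sum_ia_ia_i'\succeq\kappa P$ for all large $N$.

(b) If $\ell=\ell_H$ is not centred at $S$, then $\widehat S$ lies outside a fixed neighbourhood of $S$ with probability tending to one. If $\ell=\ell_P$ is not centred, the same holds whenever $N^{-1}\sum_ia_i$ converges, apart from at most one value of the limit.

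*Proof.* See Appendix C.3.

For bounded and sufficiently strong loadings, Theorem 1 therefore lists exactly the factor spaces that the unadjusted invariant likelihood estimates consistently under every known law in $\mathcal F$.

## 5 Conclusion

Under i.i.d. errors from the class $\mathcal F$, a factor space is free of entropy drift for every law exactly when it is rigid. The same finite list, with a condition on constant vectors, governs the likelihood with estimated loadings and the robustness of the adjusted score. At any other space, the unadjusted invariant likelihood has a drift for almost every law in a sufficiently rich family of normal mixtures.

The results concern spaces that work for all laws, and a particular law may have further critical spaces of its own. Period-specific laws and serial dependence are not covered. It also remains open how large $m$ must be in Theorem 1(c), as a function of the panel length.

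## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Bailey, R. A. (1991). Strata for randomized experiments. *Journal of the Royal Statistical Society, Series B* 53, 27–78.

Cohn, H., Elkies, N. D., Kumar, A. and Schürmann, A. (2010). Point configurations that are asymmetric yet balanced. *Proceedings of the American Mathematical Society* 138, 2863–2872.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36, 287–314.

Crapo, H. H. (1967). A higher invariant for matroids. *Journal of Combinatorial Theory* 2, 406–417.

Eskenazis, A., Nayar, P. and Tkocz, T. (2018). Gaussian mixtures: entropy and geometric inequalities. *Annals of Probability* 46, 2908–2945.

Lovász, L. (2006). The rank of connection matrices and the dimension of graph algebras. *European Journal of Combinatorics* 27, 962–970.

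Mayer, J. E. and Mayer, M. G. (1940). *Statistical Mechanics*. Wiley.

Michel, L. (1971). Points critiques des fonctions invariantes sur une $G$-variété. *Comptes Rendus de l'Académie des Sciences* 272, 433–436.

Nguyen, M.-T. (2023). Beyond the I-MMSE relation: derivatives of mutual information in Gaussian channels. arXiv:2303.02500.

Palais, R. S. (1979). The principle of symmetric criticality. *Communications in Mathematical Physics* 69, 19–30.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 335–343.

Read, R. C. (1968). An introduction to chromatic polynomials. *Journal of Combinatorial Theory* 4, 52–71.

Vu, K. K. (2026). A proof of the Eskenazis–Nayar–Tkocz conjecture on entropy maximization for cube projections. arXiv:2611.18798.

Zhang, X. (2026a). Invariant likelihood for non-Gaussian panels with interactive fixed effects. SSRN 7649594. Cited as reported in Zhang (2026b).

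Zhang, X. (2026b). An entropy-adjusted invariant likelihood for incidental parameters. arXiv:2611.31707.

## Appendix A Proofs for Section 2

### A.1 Proof of Proposition 1

The arguments apply to signed and unsigned permutations alike, unless stated otherwise.

**Part (a).** Each element of $G_I$, extended by the identity, belongs to $G$. If $S$ is rigid and $\Delta\in\mathcal D$, then $\Delta_I$ commutes with $G_I$ and hence with $P_I$. Thus $\Delta_I=M_I\Delta_IP_I=0$.

Conversely, suppose that $P_I\notin\operatorname{span}(G_I)$. By the double commutant theorem, some matrix $A$ commutes with $G_I$ but not with $P_I$. One of $M_IAP_I$ and $M_IA'P_I$ is then nonzero, and it commutes with $G_I$. Extend it by zeros and add its conjugates under $G$. Elements of $G$ permute the blocks, so the sum belongs to $\mathcal D$. Its $I$-block is a positive multiple of the original matrix.

**Part (b).** The matrix $P_I$ is an idempotent in the centre of the algebra $\operatorname{span}(G_I)$. A finite-dimensional commutative algebra has finitely many idempotents, and there are finitely many choices of blocks and groups.

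The diagonal indicator matrix of an orbit of $G_I$ commutes with $G_I$, and hence with $P_I$. Since $I$ is connected, the orbit is all of $I$. In the unsigned case $\mathbf 1_I$ is fixed by $G_I$, so it is an eigenvector of $P_I$.

**Part (c).** The support $I$ of $F$ is a block, and the other blocks are single periods. Each $\Pi\in G_I$ satisfies $\Pi F_I=\theta(\Pi)F_I$ with $\theta(\Pi)=\pm1$. Transitivity forces equal absolute values. In the unsigned case, a permutation that moves a positive entry to the position of a negative one reverses $F_I$, so the two signs are equally frequent if both occur.

Conversely, under the stated conditions $G_I$ is transitive. The matrix $|G_I|^{-1}\sum_\Pi\theta(\Pi)\Pi$ is the orthogonal projection on $\{x:\Pi x=\theta(\Pi)x\text{ for all }\Pi\}$. By transitivity this space is the line through $F_I$, so the matrix equals $P_I$. ∎

### A.2 Proof of Proposition 2

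**Smoothness.** For an orthogonal matrix $O$, the function $x\mapsto\log g(y-Ox)$ is uniformly strongly concave on $S$, and its maximiser has norm at most a constant times $1+\|y\|$. The moments of the corresponding density therefore grow at most polynomially in $y$. Differentiate under the integral for $\ell_H$, and use the implicit function theorem for $\ell_P$. In both cases $\ell(y;OS)$ is twice continuously differentiable in $(y,O)$, with derivatives bounded by a polynomial in $\|y\|$. Derivatives and expectations may thus be interchanged.

**Part (a).** Along the path, a point $x\in S$ has velocity $\Delta x$. The point associated with $a+\varepsilon$ is $a+X$. Hence
$$\partial_s\ell(a+\varepsilon;S_s)=-\mathbb E\{\zeta'\Delta(a+X)\mid\varepsilon\},$$
which gives (1). Also $\mathbb E(\zeta\mid\varepsilon)=\nabla_y\ell(\varepsilon;S)$. This is orthogonal to $S$ because $\ell$ is constant along $S$.

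**Part (b).** For $\Pi\in G$, the pair $(\Pi\zeta,\Pi X)$ has the law of $(\zeta,X)$. Thus $\Pi u=u$ and $\Pi D\Pi'=D$. The space $S$ is the direct sum of its block parts and $g$ is a product, so the pairs $(\zeta_I,X_I)$ are independent across blocks. An off-diagonal block of $\mathbb E(\zeta X')$ is therefore $u_I\,\mathbb EX_J'$, which vanishes when $u=0$. For even densities the same argument applies to $G^\pm$, which contains $-I_T$.

**Part (c).** Here $\exp\ell_H$ is the true density of $M\varepsilon$ on $S^\perp$, so its location score has mean zero. Setting $a=0$ in (1) identifies $D$. ∎

## Appendix B Proofs for Section 3

The general and even cases are proved together. In the general case, let $\mathsf W$ be the set of coordinate vectors of $\mathbb R^T$. In the even case, let $\mathsf W$ also contain their negatives, let $J_{tj}$ in (2) take each of the values $\pm1$ with probability $p_j$ and be zero otherwise, and read $G^\pm$ and $\mathcal D^\pm$ for $G$ and $\mathcal D$.

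Write $[m]=\{1,\ldots,m\}$. For $C\subseteq[m]$, let $\partial_C$ be the mixed derivative in $(p_j)_{j\in C}$ at $p=0$, taken from the right. Differentiation in $p_j$ inserts one jump of size $z_j$, so for any function $\varphi$,
$$\partial_C\,\mathbb E\varphi(\xi)=\sum_{w\in\mathsf W^C}\sum_{A\subseteq C}(-1)^{|C\setminus A|}\varphi\Big(\sum_{j\in A}z_jw_j\Big).\tag{3}$$

Exponentials of distinct real quadratic forms in $z$ are linearly independent over the polynomials, on any open set. To see this, extend a linear relation to all $z$ by analyticity and let $z$ tend to infinity along a generic ray.

### B.1 A separation lemma

Fix a nonzero $\Delta\in\mathcal D$. Then $\dot M$ is nonzero, is block diagonal and commutes with $G$.

**Columns.** Call $v=Mw$, for $w\in\mathsf W$, a *column* of the block containing the period of $w$. Its multiplicity is $\mu(v)=\#\{w\in\mathsf W:Mw=v\}$.

Suppose that distinct $w$ and $\tilde w$ give the same column. Then $x=w-\tilde w$ lies in $S$, and the reflection that reverses $x$ belongs to $G$. It commutes with $\dot M$, so $\dot Mx$ is a multiple of $x$. Since $P\dot MP=0$, it follows that $\dot Mx=0$. Consequently
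$$d(Mw,M\tilde w)=w'\dot M\tilde w$$
is a well-defined function of pairs of columns.

**A maximal block.** Call a block *active* if $\dot M$ is nonzero on it. An active block has at least two periods, so its columns satisfy $0<\|v\|<1$. Choose an active block $I$ with the largest number of distinct columns, and let $\mathcal V$ be its set of columns. The graph that joins non-orthogonal elements of $\mathcal V$ is connected.

Let $\Sigma$ be the set of maps from $\mathcal V$ into the columns of an active block that preserve all inner products, including norms. Each $\sigma\in\Sigma$ is injective. By maximality it is onto the columns of its target block. Hence, for any column $c$ of that block and any $\tilde v\in\mathcal V$,
$$c'\sigma(v)=\tilde v'v\ \text{ for all }v\in\mathcal V\quad\Longrightarrow\quad c=\sigma(\tilde v).\tag{4}$$

**Lemma B.1 (Separation).** The equations
$$\sum_{\sigma\in\Sigma}d\{\sigma(v),\sigma(\tilde v)\}\prod_{c\in\mathcal V}\mu\{\sigma(c)\}^{n_c}=0\tag{5}$$
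cannot hold for all $v,\tilde v\in\mathcal V$ and all sufficiently large integers $(n_c)$.

*Proof.* The functions $n\mapsto\prod_c\nu_c^{n_c}$ are linearly independent for distinct positive vectors $\nu$. Thus (5) would imply that $\sum d\{\sigma(v),\sigma(\tilde v)\}=0$, with the sum restricted to maps that preserve multiplicities.

Such a map lifts to a bijection between the elements of $\mathsf W$ in $I$ and those in the target block $J$, and the lift preserves $w'M\tilde w$. In the even case $\sigma$ is odd, so the lift can be chosen odd. Extend it by its inverse on $J$ if $J\neq I$, and by the identity on the other blocks. This gives an element of $G$, so $d\{\sigma(v),\sigma(\tilde v)\}=d(v,\tilde v)$.

The restricted sum includes the identity map, and is therefore a positive multiple of $d(v,\tilde v)$. Then $\dot M$ vanishes on $I$, a contradiction. ∎

### B.2 The graph expansion

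For the law (2), let $L_s(y)=\mathbb E\exp(\xi'M_sy-\xi'M_s\xi/2)$. This is the density ratio of $M_s\varepsilon$ to $M_sZ$, and
$$\ell_H(y;S_s)=\text{constant}-\tfrac12y'M_sy+\log L_s(y).$$
It follows that
$$\mathcal E_f(S_s)=\text{constant}+\tfrac12\mathbb E\,\xi'M_s\xi-\mathbb E\{L_s(Z)\log L_s(Z)\},\tag{6}$$
$$\mathbb E\,\ell_E(Z;S_s)=\tfrac12\mathbb E\,\xi'M_s\xi-\mathbb E[\{L_s(Z)-1\}\log L_s(Z)].\tag{7}$$
The term $\mathbb E\,\xi'M_s\xi$ has degree at most two in $p$, so $\partial_{[m]}$ removes it when $m\ge3$. Near $p=0$, $L_s$ is bounded below and its derivatives grow at most exponentially in $\|y\|$. Derivatives of every order in $(p,s)$ therefore pass under the expectations.

**Lemma B.2 (Graph expansion).** Let $\Phi(x)$ be $x\log x$ or $(x-1)\log x$, and let $\Delta\in\mathcal D$ be nonzero. For some $m\ge3$, $\partial_s\partial_{[m]}\mathbb E\Phi\{L_s(Z)\}$ is an entire function of $z$ that is not identically zero.

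*Proof.*

**A sum over partitions.** For fixed vectors $x_k$,
$$\mathbb E\prod_k\exp(x_k'M_sZ-x_k'M_sx_k/2)=\exp\Big(\sum_{k<l}x_k'M_sx_l\Big).$$
Since $L_s=1$ at $p=0$, Faà di Bruno's formula and (3) give
$$\partial_{[m]}\mathbb E\Phi(L_s)=\sum_{w\in\mathsf W^m}\sum_\pi\Phi^{(|\pi|)}(1)\sum_{A\subseteq[m]}(-1)^{m-|A|}\prod e^{z_iz_jw_i'M_sw_j}.$$
Here $\pi$ runs over partitions of $[m]$, and the product is over pairs $i<j$ in $A$ that lie in different cells of $\pi$.

**A sum over graphs.** Write each factor $e^x$ as $1+(e^x-1)$ and expand the product over graphs $\Gamma$. The alternating sum over $A$ equals one if $\Gamma$ has no isolated vertex in $[m]$, and zero otherwise. Hence
$$\partial_{[m]}\mathbb E\Phi(L_s)=\sum_\Gamma c(\Gamma)\sum_{w\in\mathsf W^m}\prod_{ij\in\Gamma}\big(e^{z_iz_jw_i'M_sw_j}-1\big),\tag{8}$$
where $\Gamma$ has no isolated vertex. The coefficient $c(\Gamma)$ is the sum of $\Phi^{(|\pi|)}(1)$ over partitions of $[m]$ into independent sets of $\Gamma$.

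For the function $x^\alpha$, this sum is $\sum_\pi \alpha(\alpha-1)\cdots(\alpha-|\pi|+1)=\chi_\Gamma(\alpha)$. Differentiating in $\alpha$ shows that $c(\Gamma)$ is $\chi_\Gamma'(1)$ for the first choice of $\Phi$ and $\chi_\Gamma'(1)-\chi_\Gamma'(0)$ for the second.

For a 2-connected graph on $m\ge3$ vertices, $(-1)^m\chi_\Gamma'(1)>0$ (Crapo, 1967) and $(-1)^{m-1}\chi_\Gamma'(0)>0$ (Read, 1968). In both cases, therefore, $c(\Gamma)\ne0$ for every 2-connected $\Gamma$.

**Separating the graphs.** Suppose that the derivative of (8) in $s$ vanishes identically in $z$ for every $m\ge3$. This derivative is a finite sum of terms $R_x\exp(\sum_{i<j}x_{ij}z_iz_j)$, with distinct arrays $x$ and with $R_x$ linear in the products $z_iz_j$. By linear independence every $R_x$ is zero. The identity therefore persists when the products $z_iz_j$ are replaced by free variables $y_{ij}$.

In the resulting power series, the monomial $\prod y_{ij}^{k_{ij}}$ arises only from the graph with edge set $\{ij:k_{ij}>0\}$. Consequently
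$$\partial_s\sum_{w\in\mathsf W^m}R\big\{(w_i'M_sw_j)_{i<j}\big\}=0\tag{9}$$
for every monomial $R$ whose edge set is 2-connected on $[m]$, and for linear combinations of such monomials.

**Isolating one array.** Give the indices labels $v_1,\ldots,v_m\in\mathcal V$, using each $v$ exactly $n_v>2T$ times. Put $x^*_{ij}=v_i'v_j$, and let $\Gamma^*$ be the graph of its nonzero entries. Indices with the same label are adjacent, and deleting one index leaves every label represented. Thus $\Gamma^*$ is 2-connected, as is every graph on $[m]$ containing it.

For $k<l$, apply (9) to
$$R(x)=(x_{kl}-x^*_{kl})\prod_{ij\in\Gamma^*}x_{ij}\prod_{x^\circ\ne x^*}\|x-x^\circ\|^2,$$
where $x^\circ$ runs over the finitely many arrays $(w_i'Mw_j)_{i<j}$. The gradient of $R$ is zero at every $x^\circ\ne x^*$. At $x^*$ it is a nonzero multiple of the $kl$-th coordinate vector. Hence
$$\sum_w w_k'\dot Mw_l=0,\tag{10}$$
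where the sum is over assignments with $w_i'Mw_j=v_i'v_j$ for all $i\ne j$.

**Counting the assignments.** Each such assignment lies in one block, because $\Gamma^*$ is connected, and it contributes only if that block is active. In that case, since $n_v>|\mathsf W|$, two indices labelled $v$ receive the same element of $\mathsf W$. Let $\sigma(v)$ be its column.

Any index $j$ differs from at least one of these two, so $(Mw_j)'\sigma(v)=v_j'v$. Taking $j$ among the selected indices shows that $\sigma\in\Sigma$. Then (4) gives $Mw_j=\sigma(v_j)$ for every $j$.

Conversely, each $\sigma\in\Sigma$ arises from exactly $\prod_c\mu\{\sigma(c)\}^{n_c}$ assignments. So (10) is (5), with $v=v_k$ and $\tilde v=v_l$. This contradicts Lemma B.1. ∎

### B.3 Proof of Theorem 1

**Parts (a) and (b).** By Proposition 2, every $D_f$ lies in $\mathcal D$. If these matrices did not span $\mathcal D$, some nonzero $\Delta\in\mathcal D$ would give $\partial_s\mathcal E_f(S_s)=0$ for every law (2). This contradicts (6) and Lemma B.2. Part (b) now follows from Propositions 1(a) and 2.

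**Part (c).** Fix a nonzero $\Delta\in\mathcal D$ and take $m_0$ from Lemma B.2. For almost every $z$, the function $p\mapsto\langle D_f,\Delta\rangle$ is not identically zero. The same holds for every $m\ge m_0$, by setting the additional probabilities to zero.

By (6) and the bound $|\log L_0(y)|\le C(1+\|y\|)$, this function is continuous on $[0,1]^m$. It is also analytic in the interior. Indeed, a small complex change in an interior $p$ alters each mixture weight by less than half its value. It therefore does the same to $L_0(y)$, uniformly in $y$, so $\log L_0$ remains holomorphic and dominated. The zero set in $p$ is thus null, and Fubini's theorem completes the proof. ∎

### B.4 Proof of Proposition 3

**The expansion.** Changes of location and scale add only a constant to the entropy. So take $\varepsilon_t=(1-\delta^2)^{1/2}Z_t+\delta W_t$, where $W_t$ is a standardised half-normal variable or its negative. Its third and fourth cumulants $\kappa_3$ and $\kappa_4$ are nonzero.

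The entropy is smooth in $(\delta,s)$ near zero. To see this, note that derivatives of the log contrast density are polynomials in the contrasts and in conditional moments of $W$. These moments grow polynomially, by strong log-concavity, while the contrast density has uniformly Gaussian tails.

Let $L$ be the density ratio of $M_s\varepsilon$ to $M_sZ$. Its Taylor series is the Edgeworth series $1+\delta^3H_3+\delta^4H_4+\delta^5H_5+\cdots$. Here $H_3$, $H_4$ and $H_5$ are mutually orthogonal Hermite polynomials, with $\mathbb EH_k^2=\kappa_k^2\sum_{t,\tau}(M_s)_{t\tau}^k/k!$. Expanding $\mathbb E(L\log L-L+1)$, as in Comon (1994), gives
$$\partial_s\mathcal E_f(S_s)=-\frac{\delta^6\kappa_3^2}{12}\,\partial_s\sum_{t,\tau}(M_s)_{t\tau}^3-\frac{\delta^8\kappa_4^2}{48}\,\partial_s\sum_{t,\tau}(M_s)_{t\tau}^4+O(\delta^9).$$
It remains to show that both sums are stationary only at rigid spaces.

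**The stationary points.** Normalise $\|F\|=1$ and put $m_k=\sum_tF_t^k$. The two sums are
$$T-3+3m_4-m_3^2\qquad\text{and}\qquad T-4+6m_4-4m_6+m_4^2.$$
By Lagrange's conditions, both $2F_t^2-m_3F_t$ and $(3+m_4)F_t^2-3F_t^4$ are constant on the support of $F$. If $F_t^2\ne F_\tau^2$ there, the second condition gives $F_t^2+F_\tau^2=1+m_4/3>1$, which is impossible. The first condition then requires a common sign or $m_3=0$. By Proposition 1(c), $S$ is rigid. ∎

## Appendix C Proofs for Section 4

### C.1 Proof of Theorem 2

**Sufficiency.** In part (a), $u$ is constant on each block by transitivity. It vanishes on blocks with $\mathbf 1_I\in S$, because $u\in S^\perp$. A block with $P_I=0$ is a single period, at which $u_t=\mathbb E(\log f)'(\varepsilon_t)=0$. Thus $u=0$ and $D\in\mathcal D=\{0\}$. Sufficiency in part (b) follows directly from Proposition 2(b).

For necessity, use the conventions of Appendix B. Suppose that $\ell_P$ is centred for every law (2) and that $\Delta\in\mathcal D$ is nonzero. The aim is again to derive (5).

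**The profile criterion.** Let $\phi$ be the standard normal density and $\psi=\log(f/\phi)$. Then $\ell_P(y;S_s)=\text{constant}-y'M_sy/2+\Lambda_s(y)$, where
$$\Lambda_s(y)=\max_{b\in S_s}\Big\{-\tfrac12\|b\|^2+\sum_t\psi\big((M_sy+b)_t\big)\Big\}.$$
With $P_s=I_T-M_s$, the optimal residual $x=M_sy+b$ solves $x=M_sy+P_s\psi'(x)$, where $\psi'$ acts on each coordinate.

This equation defines a uniform contraction, because $0\le\psi''\le(\sum_j|z_j|)^2<1$. Near $p=0$, $\psi'$ is bounded and all derivatives of $\psi$ in $(p,x)$ grow at most exponentially. The derivatives of $\Lambda_s$ inherit this bound, which justifies the differentiations below. Centring at $a=0$ gives
$$\partial_s\partial_{[m]}\mathbb E\Lambda_s(Z+\xi)=0\qquad(m\ge3).\tag{11}$$

**A sum over trees.** Write $\psi_C=\partial_C\psi$, and note that $\psi=0$ at $p=0$. For nonempty $K\subseteq[m]$, Faà di Bruno's formula gives
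$$\partial_Kx_t=\sum_\tau(P_s)_{t\tau}\sum_{\emptyset\ne C\subseteq K}\sum_\rho\psi_C^{(1+|\rho|)}\{(M_sy)_\tau\}\prod_{B\in\rho}\partial_Bx_\tau ,$$
where $\rho$ runs over partitions of $K\setminus C$. This is the recursion for rooted trees with root $C$ and one branch on each cell of $\rho$.

The envelope theorem gives $\partial\Lambda_s/\partial p_j=\sum_t(\partial\psi/\partial p_j)(x_t)$. Differentiate this in the other indices of $K$ and insert the recursion. The result is
$$\partial_K\Lambda_s(y)=\sum_\pi\sum_{\mathsf T}\sum_{(t_C)}\ \prod_{C\in\pi}\psi_C^{(\deg C)}\{(M_sy)_{t_C}\}\prod_{BC\in\mathsf T}(P_s)_{t_Bt_C}.\tag{12}$$
Here $\pi$ is a partition of $K$, $\mathsf T$ is a tree on its cells, and $t_C$ is a period for each cell.

**The form of the terms.** By the product rule, $\partial_{[m]}\mathbb E\Lambda_s(Z+\xi)$ is a sum over $K$. Indices in $K$ act on $\Lambda_s$ through (12), and the others act on the law of $\xi$ through (3).

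By (3) and Faà di Bruno's formula, $\psi_C(x)$ is a linear combination, with constant coefficients, of products of factors $\exp(hx-h^2/2)$. In each product the quantities $h$ are sums of the $z_j$, with signs in the even case, over disjoint subsets of $C$. In particular $\psi_{\{j\}}(x)=e^{z_jx-z_j^2/2}-1$, plus the same expression at $-z_j$ in the even case.

After integration over $Z$, each term is a homogeneous polynomial in $z$ of degree $2(|\pi|-1)$ times the exponential of a quadratic form. Each index present in the form is attached to a vector $w_j\in\mathsf W$, and:

- the coefficient of $z_j^2$ is $-w_j'P_sw_j/2$ for $j\in K$, and zero for $j\notin K$;
- for $i\in K$ and $j\neq i$, the coefficient of $z_iz_j$ is $w_i'M_sw_j$, unless $i$ and $j$ share a cell and hence a period;
- for $i,j\notin K$, the coefficient of $z_iz_j$ is zero.

**Isolating one exponent.** Label the indices by $v_1,\ldots,v_m\in\mathcal V$, using each $v$ exactly $n_v\ge3$ times. Let $K_0$ contain one index for each label, or one for each pair $\pm v$ in the even case. Consider the form
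$$q(z)=-\frac12\sum_{i\in K_0}(1-\|v_i\|^2)z_i^2+\sum_{i<j,\ \{i,j\}\cap K_0\ne\emptyset}v_i'v_j\,z_iz_j .$$
Every index appears in $q$. A term with exponent $q$ at $s=0$ has $K\supseteq K_0$, by comparison of the squares.

Suppose that $j\in K\setminus K_0$. Then $w_j'Pw_j=0$, so the period of $w_j$ is a block by itself and differs from the periods attached to $K_0$. The coefficient of $z_iz_j$ would then vanish for all $i\in K_0$, contrary to the definition of $q$. Hence $K=K_0$.

By (11) and linear independence, the polynomial that multiplies $e^q$ after differentiation in $s$ is zero. Its part of degree $2|K_0|$ comes only from the partition into singletons, with $\partial_s$ acting on the exponent. The assignments involved are those with $w_i'Mw_j=v_i'v_j$ for all $i\in K_0$ and $j\in[m]$.

By the choice of $K_0$, distinct indices $i,j\in K_0$ have distinct periods, so $w_i'Pw_j=-v_i'v_j$. The part of degree $2|K_0|$ therefore factorises, giving
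$$\Big\{\sum_{\mathsf T}\prod_{ij\in\mathsf T}(-v_i'v_j\,z_iz_j)\Big\}\sum_w\dot q_w(z)=0.\tag{13}$$
Here $\mathsf T$ runs over trees on $K_0$, and $\dot q_w$ is the derivative of the exponent for assignment $w$.

**The tree polynomial is not zero.** The graph on $K_0$ with edges $v_i'v_j\ne0$ is connected. Order its vertices so that each one after the first is adjacent to an earlier one. Join each vertex in turn to all its neighbours not yet reached. By induction on the vertices, this is the only spanning tree with the lexicographically largest degree sequence. Its monomial in (13) cannot cancel.

**Rigidity.** It follows that $\sum_w\dot q_w=0$. Thus $\sum_ww_i'\dot Mw_j=0$ for $i\in K_0$ and every $j$.

A contributing assignment lies in one active block. It defines $\sigma\in\Sigma$ by $\sigma(v_i)=Mw_i$ for $i\in K_0$, extended oddly in the even case. By (4), $Mw_j=\sigma(v_j)$ for all $j$. Counting assignments as in Appendix B.2 gives (5), with the remaining signs in the even case supplied by oddness. This contradicts Lemma B.1. Hence $\mathcal D=\{0\}$, which proves part (b) and the rigidity in part (a).

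**The constant vectors.** Let $S$ be rigid, and suppose that $P_I\ne0$ and $\mathbf 1_I\notin S$. Then $\mathbf 1_I\in S^\perp$ by Proposition 1(b). Take $m=1$ in (2). Since $\zeta=-x+\psi'(x)$ and $\mathbf 1_I'x=\mathbf 1_I'\varepsilon$,
$$\frac{\partial\,\mathbf 1_I'u}{\partial p}\bigg|_{p=0}=-|I|z+z\sum_{t\in I}\mathbb E\,e^{z(MZ)_t-z^2/2}=z\sum_{t\in I}\big(e^{-z^2P_{tt}/2}-1\big).$$
This is nonzero for $z\ne0$. So $u\ne0$ for small $p>0$, and $\ell_P$ is not centred. ∎

### C.2 Proof of Theorem 3

By Proposition 2, the mean adjusted score is $-\langle ua'+D-D_f,\Delta\rangle$, with $u$ and $D$ computed for $\ell_H$ under $f_0$.

**Sufficiency.** If $S$ is rigid and contains $\mathbf 1_T$, it contains every $\mathbf 1_I$. The vector $u$ is constant on blocks and orthogonal to $S$, so it is zero. Then $D$ and $D_f$ belong to $\mathcal D=\{0\}$. For even densities and sign-rigid $S$, Proposition 2(b) gives the same conclusion.

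**Necessity.** Let $f_0=\phi$ and $a=0$. By (7) and Lemma B.2, each nonzero $\Delta\in\mathcal D$ gives a nonzero mean score for some working law (2). The same holds for $\mathcal D^\pm$ with an even working law.

Finally, take $f=\phi$ and $f_0=\phi(\cdot-1)$. Then $u=-M\mathbf 1_T$, so centring for all $a$ requires $\mathbf 1_T\in S$. ∎

### C.3 Proof of Proposition 4

The loadings are bounded and the set of candidate spaces is compact. The derivative bounds of Appendix A.2 therefore give uniform laws of large numbers for the average criterion and its gradient.

**Part (a).** Let $(\log f)''\le-c<0$, and let $P_U$ and $M_U$ be the projections for a candidate $U$. The function $\log g(y-x)+c\|M_Uy\|^2/2$ is jointly concave in $(y,x)\in\mathbb R^T\times U$. Partial maximisation preserves concavity, and marginals of log-concave functions are log-concave (Prékopa, 1973). Thus $\ell(y;U)+c\|M_Uy\|^2/2$ is concave in $y$ for both criteria.

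With $u_U=\mathbb E\nabla_y\ell(\varepsilon;U)\in U^\perp$, this gives
$$\mathbb E\,\ell(a+\varepsilon;U)\le\mathbb E\,\ell(\varepsilon;U)+u_U'M_Ua-\frac c2\|M_Ua\|^2\le\mathbb E\,\ell(\varepsilon;U)+\frac{\|u_U\|^2}c-\frac c4\|M_Ua\|^2 .$$
Centring means that $u_S=0$ and that $S$ is a stationary point of $\mathbb E\,\ell(\varepsilon;U)$. The first two terms on the right are therefore at most $\mathbb E\,\ell(\varepsilon;S)+C\|P_U-P\|^2$ in the Frobenius norm, where $C$ depends only on $f$ and $T$. Also
$$\frac1N\sum_i\|M_Ua_i\|^2\ge\kappa\operatorname{tr}(M_UP)=\frac\kappa2\|P_U-P\|^2 .$$
With $\kappa=8(C+1)/c$, the expected average criterion at $U$ is below its value at $S$ by at least $\|P_U-P\|^2$. The uniform law gives consistency.

**Part (b).** By (1), the expected gradient at $S$ is $-(u\bar a_N'+D)$, where $\bar a_N=N^{-1}\sum_ia_i$. For $\ell_H$ this equals $-D_f\ne0$. For $\ell_P$, $(u,D)\ne(0,0)$, so its limit vanishes for at most one value of $\lim\bar a_N$.

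Outside that case, the expected gradient is bounded away from zero on a fixed neighbourhood of $S$ for all large $N$. By the uniform law, the sample criterion has no stationary point there with probability tending to one. The Grassmann manifold has no boundary, so $\widehat S$ is a stationary point and must lie outside that neighbourhood. ∎
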